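# Sharp transport stability in Cramér's theorem in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Cramér's theorem, a Gaussian observation law identifies an isotropic latent law even when the shape of the additive error is unknown. We determine the stability of this identification jointly in dimension and accuracy. Let the latent law on $\mathbb R^d$ be isotropic, let the independent centered error have covariance at most $SI$, and let their sum be within $\delta$ of the Gaussian with the same covariance. The largest quadratic Wasserstein distance between the latent law and the standard Gaussian has order $\min\{\sqrt d,\ d/\sqrt{\log(1/\delta)}\}$, with constants depending only on $S$. The output discrepancy may be measured on half-spaces, in total variation, in $W_1$ or in $W_2$. The same order is attained when both standardized summands have potential Hessians within any fixed distance of the identity. In particular, a strongly log-concave vector can lie at distance of order $\sqrt d$ from every Gaussian while the difference of two independent copies is within $e^{-d}$ of a Gaussian. We deduce sharp testing rates against isotropic log-concave signals with arbitrary errors. The upper bound passes from marginal cumulants to transport without logarithmic loss. The lower bound uses a dimension-free zero-free region for complex Gaussian averages.

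Keywords: Cramér's theorem; deconvolution; unknown error distribution; log-concavity; Wasserstein distance; high dimension.

2020 Mathematics Subject Classification: 60E10, 62E10; 60E15, 62G10.

## 1 Introduction and error regimes

When the shape of an additive error is unknown, exact covariance information does not say which part of the observation law belongs to the signal. For instance, a non-Gaussian isotropic signal with standard Gaussian error produces the same data as a standard Gaussian signal whose error has that non-Gaussian law. The Gaussian signal with Gaussian error escapes this exchange: by Cramér's theorem [7], a Gaussian observation law forces both summands to be Gaussian. We determine how much of that conclusion survives when the observation law is only approximately Gaussian.

Schubr [21] measured such ambiguities in quadratic Wasserstein distance, in fixed dimension. The errors there are Gaussian with unknown covariance, or lie in a small prescribed neighborhood of a Gaussian, and curvature of the latent potential yields an inverse logarithm of order $3/2$. Here no neighborhood is prescribed. The exponent falls to $1/2$, and curvature bounds on both summands do not restore it. Moreover, stability begins only when the discrepancy is exponentially small in the dimension.

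Write $\gamma_A$ for the centered Gaussian law with covariance $A$, and put $\mathcal K_S=\{0\preceq A\preceq SI\}$. A law is *isotropic* if it is centered with covariance $I$. Besides the Euclidean Wasserstein distances $W_p$ and total variation $\mathrm{TV}$, we use
$$d_{\rm hs}(P,Q)=\sup\{|P(H)-Q(H)|:\ H\text{ a half-space}\}.$$
This is the weakest of the four discrepancies. Since the marginal densities of $Q=\gamma_{I+\Sigma}$ are bounded by $(2\pi)^{-1/2}$ for $\Sigma\succeq0$,
$$d_{\rm hs}(P,Q)\le\min\big\{\mathrm{TV}(P,Q),\ W_1(P,Q)^{1/2}\big\}. \tag{1}$$
For $0<\delta<1$ and $0<\varepsilon<1$, define
$$\omega_d(\delta)=\min\Big\{\sqrt d,\ \frac d{\sqrt{\log(1/\delta)}}\Big\},$$
$$\mathcal F^\varepsilon=\{f=e^{-V}\text{ isotropic}:\ V\in C^2(\mathbb R^d),\ (1-\varepsilon)I\preceq D^2V\preceq(1+\varepsilon)I\}.$$

**Theorem 1.1** (Sharp modulus under arbitrary error shape)**.** *Let $S>0$, and let $\mathsf d$ be any of $d_{\rm hs},\mathrm{TV},W_1,W_2$. There are positive $k,K$, depending only on $S$, such that for all $d\ge1$ and $0<\delta<1$,*
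$$k\,\omega_d(\delta)\le\sup\left\{W_2(f,\gamma_I):\ \begin{array}{l}f\text{ isotropic},\ E\text{ centered},\ \mathrm{Cov}(E)=\Sigma\in\mathcal K_S,\\ \mathsf d(f*E,\gamma_{I+\Sigma})\le\delta\end{array}\right\}\le K\,\omega_d(\delta).$$
*Neither law needs a density. If $f$ is isotropic and log-concave, the upper bound holds for every probability law $E$ and every $\Sigma\in\mathcal K_S$ with $\mathsf d(f*E,\gamma_{I+\Sigma})\le\delta$.*

The lower bound needs no roughness in either summand.

**Theorem 1.2** (Curvature does not improve the modulus)**.** *Let $s>0$ and $0<\varepsilon<1$. There is $k=k(s,\varepsilon)>0$ with the following property. For all $d\ge1$ and $0<\delta<1$ there are $f,g\in\mathcal F^\varepsilon$ such that, if $E$ is the image of $g$ under $x\mapsto\sqrt s\,x$, then*
$$\mathrm{TV}(f*E,\gamma_{(1+s)I})\le\delta,\qquad W_2(f*E,\gamma_{(1+s)I})\le\delta,$$
*while $W_2(f,\mu)\ge k\,\omega_d(\delta)$ for every law $\mu$ that is symmetric about a point. When $s=1$ one may take $g(x)=f(-x)$.*

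Thus Cramér's theorem has no dimension-free stable form for strongly log-concave laws, even when the loss is measured per coordinate. We write $\mathrm{KL}$ for relative entropy.

**Corollary 1.3** (A nearly Gaussian difference)**.** *For $0<\varepsilon<1$ there is $k=k(\varepsilon)>0$ such that every dimension admits $f\in\mathcal F^\varepsilon$ with*
$$W_2(f,\gamma_I)\ge k\sqrt d,\qquad \mathrm{KL}(f\,|\,\gamma_I)\ge kd,\qquad \mathrm{TV}(f,\gamma_I)\ge1-2e^{-kd},$$
*for which the law $P$ of $(X-X')/\sqrt2$, with $X,X'\sim f$ independent, satisfies*
$$\max\{W_2(P,\gamma_I),\ \mathrm{KL}(P\,|\,\gamma_I),\ \mathrm{TV}(P,\gamma_I)\}\le e^{-d}.$$

The exponential scale is the exact threshold, and this remains true when the summands may be degenerate. Let $\mathfrak C_d(\delta)$ be the supremum of $d^{-1/2}W_2(\mathcal L(X),\gamma_{\mathrm{Cov}(X)})$ over independent centered $X,Z$ in $\mathbb R^d$ with $\mathrm{Cov}(X+Z)=I$ and $\mathrm{TV}(\mathcal L(X+Z),\gamma_I)\le\delta$.

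**Corollary 1.4** (Threshold for unrestricted decompositions)**.** *For any sequence $0<\delta_d<1$, as $d\to\infty$,*
$$\mathfrak C_d(\delta_d)\longrightarrow0\quad\Longleftrightarrow\quad d^{-1}\log(1/\delta_d)\longrightarrow\infty.$$
*The equivalence also holds if both summands are required to be log-concave.*

We do not optimize the dependence on $S$ in Theorem 1.1. For degenerate summands we determine only this threshold, and not the rate beyond it.

The table compares the error regimes at the standard Gaussian reference, with $L=\log(1/\delta)$. Section 6 gives the corresponding testing rate.

| Error law | Latent class | Sharp $W_2$ order | Constants |
|---|---|---|---|
| Gaussian, covariance in $\mathcal K_S$ [21] | isotropic log-concave | $L^{-3/2}$ | depend on $d$ |
| Dilate of a member of $\mathcal F^\varepsilon$ | $\mathcal F^\varepsilon$ | $\min\{\sqrt d,\ dL^{-1/2}\}$ | independent of $d$ |
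| Any centered law, covariance in $\mathcal K_S$ | all isotropic laws | $\min\{\sqrt d,\ dL^{-1/2}\}$ | independent of $d$ |

### 1.1 Relation to earlier work

Stability of Cramér's theorem on the line is classical. Sapogov [19] showed that a nondegenerate summand is within order $[\log(1/\delta)]^{-1/2}$ of a Gaussian in Kolmogorov distance, and Maloshevskii [14] proved that this order is attained. See [13, Chapter VIII] for the general theory. Our truncation and zero-free disc in Section 4 follow Sapogov's method. The multivariate versions known to us treat the dimension as a constant. The contribution here is the matching dependence on $d$ and $\delta$ in transport distance, together with strongly log-concave extremal pairs.

Bobkov, Chistyakov and Götze [3, 4] study information distances on the line, where stability fails in general and holds at logarithmic rates after Gaussian regularization. For the related Shannon–Stam inequality, uniform log-concavity does give dimension-free stability [9]. Corollary 1.3 shows that Cramér's theorem behaves differently. The formulation through covariance-preserving errors, and the exchange described above, come from [21, Section 7]. No result of that paper is used in our proofs.

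The cumulant condition of Section 3 is due to Statulevičius [20]. Zaitsev [23] introduced a multivariate analytic form of it and bounded the Prokhorov distance with polynomial dependence on dimension. We combine the transport interpolation of Otto and Villani [17], as used in Stein's method by Ledoux, Nourdin and Peccati [12] and Bonis [5], with a cumulant expansion of Barbour's type [1]. Two further steps give the sharp order: a band-limited estimate of the remainder, and a use of Fisher information dissipation that removes a logarithm.

The lower bound was suggested by Bercovici and Voiculescu [2], who disproved Cramér's theorem in free probability by giving two summands small opposite free cumulants. Classical cumulants can be prescribed in this way only for signed densities. The difficulty is to prove positivity and log-concavity on a large ball when the correction to the Gaussian density is exponentially large in $d$. We expand the logarithm through its Hamilton–Jacobi equation, as Brydges and Kennedy do for Mayer series [6], and bound the terms by Nagumo's form of Cauchy's estimate [15].

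## 2 Analytic tools and classical inputs

The letters $c,C$ denote positive absolute constants. The letters $k,K$ may depend on $S,s,\varepsilon$, but never on $d$, $\delta$ or the sample size. On $\mathbb C^d$, the product $z\cdot w$ is bilinear and $|z|$ is the Hermitian norm. Matrix norms are operator norms unless marked $\mathrm F$ for Frobenius. Fourier transforms use the kernel $e^{i\xi\cdot x}$. For a random vector, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The vectors $G,G'$ are standard Gaussian and independent of each other and of everything else. For even $p$, $\|G\|_p\le\sqrt{d+p}$.

**Proposition 2.1** (Classical inputs)**.**

*(a) [17, Lemma 2], [22]. Let $X$ have finite second moment, let $X_\sigma=X+\sigma G$ have density $f_\sigma$, and put*
$$v_\sigma=\mathbb E[X-G/\sigma\mid X_\sigma]=X_\sigma+(1+\sigma^2)\nabla\log f_\sigma(X_\sigma).$$
*Then*
$$W_2(\mathcal L(X),\gamma_I)\le\int_0^\infty\frac{\sigma\,\|v_\sigma\|_2}{(1+\sigma^2)^{3/2}}\,d\sigma. \tag{2}$$
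*The quantities $\mathcal I_\sigma=\mathbb E|\nabla\log f_\sigma(X_\sigma)|^2$ and $\mathcal J_\sigma=\mathbb E\|D^2\log f_\sigma(X_\sigma)\|_{\rm F}^2$ satisfy $\frac{d}{d\sigma}\mathcal I_\sigma=-2\sigma\mathcal J_\sigma$.*

*(b) (Bernstein [16].) If $h\in L^1(\mathbb R^d)$ has spectrum in $\{|\xi|\le\varrho\}$, then $\|\theta\cdot\nabla h\|_{L^1}\le\varrho|\theta|\,\|h\|_{L^1}$ for $\theta\in\mathbb R^d$.*

*(c) (Cauchy's formula in the ball [18].) A homogeneous polynomial of degree $j$ satisfies*
$$P(z)=\binom{d+j-1}{j}\int P(w)(\bar w\cdot z)^j\,dw,$$
*where $dw$ is the uniform probability on the unit sphere of $\mathbb C^d$.*

*(d) (Borel–Carathéodory.) If $h(z)=\sum_{m\ge1}h_mz^m$ has $\operatorname{Re}h\le M$ on $\{|z|<\varrho\}\subset\mathbb C$, then $|h_m|\le2M\varrho^{-m}$.*

Inequality (2) is the usual bound by the integral of the square root of relative Fisher information along the Ornstein–Uhlenbeck flow, with time $\frac12\log(1+\sigma^2)$.

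**Lemma 2.2** (A band-limited Gaussian)**.** *Let $\sigma r\ge20\sqrt d$, and let $\phi$ be the density of $\gamma_{\sigma^2I/2}$. There is $b\in L^1$ with spectrum in $\{|\xi|\le r/8\}$ such that $\|b-\phi\|_{L^1}\le2e^{-c\sigma^2r^2}$ and*
$$\|P(\nabla)b\|_{L^1}\le2^d(r/2)^j\max_{w\in\mathbb C^d,\ |w|=1}|P(w)|$$
*for every vector-valued homogeneous polynomial $P$ of degree $j$.*

*Proof.* Let $q=\sqrt\phi$, and let $q_0$ be its orthogonal projection in $L^2$ onto frequencies $|\xi|\le r/16$. After normalization, $|\hat q|^2$ is the density of $\gamma_{I/(2\sigma^2)}$. Hence
$$\|q-q_0\|_{L^2}^2=\Pr\{|G|^2>\sigma^2r^2/128\}\le2^{d/2}e^{-\sigma^2r^2/512}\le e^{-2c\sigma^2r^2}.$$
Put $b=q_0^2$. It has the required spectrum, $\|b\|_{L^1}\le1$, and $\|b-\phi\|_{L^1}\le2\|q-q_0\|_{L^2}$. For a complex unit vector $w$, apply Proposition 2.1(b) to its real and imaginary parts to get $\|(\bar w\cdot\nabla)^jb\|_{L^1}\le(r/4)^j$. Now use (c) and $\binom{d+j-1}{j}\le2^{d+j}$. □

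The next lemma supplies positivity in the lower bound. Its constants do not involve the dimension, and $F$ itself may be very large.

**Lemma 2.3** (Zero-free complex Gaussian averages)**.** *Let $F$ be bounded and holomorphic on the tube $\Omega=\{z\in\mathbb C^d:|\operatorname{Re}z|<r\}$, with $|\nabla F|\le\beta\le r/(16e)$. On $\{|\operatorname{Re}z|<r/2\}$ there is a holomorphic $u$ such that*
$$\mathbb E\,e^{F(z+iG)}=e^{u(z)},\qquad|\nabla u|\le2\beta,\qquad|u|\le\sup_\Omega|F|+4\beta^2.$$
*If $F$ is real at real points, so is $u$.*

*Proof.* Put $P_th(z)=\mathbb E\,h(z+i\sqrt t\,G)$. This semigroup acts on bounded holomorphic functions on $\Omega$, with generator $-\frac12\Delta=-\frac12\sum_j\partial_{z_j}^2$. For sufficiently small complex $\lambda$, expand
$$\log P_te^{\lambda F}=\sum_{n\ge1}\lambda^nu_{n,t}.$$
Each $u_{n,t}$ is a polynomial with real coefficients in the functions $P_t(F^j)$. It is therefore bounded and holomorphic on $\Omega$, with all derivatives bounded on smaller tubes. If $F$ is real at real points, the symmetry of $G$ shows that $u_{n,t}$ is too.

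The left side solves $\partial_tu=-\frac12\Delta u-\frac12\nabla u\cdot\nabla u$ with initial value $\lambda F$. Write $p_{n,t}=\nabla u_{n,t}$. Comparing coefficients and differentiating $t'\mapsto P_{t-t'}u_{n,t'}$ gives $u_{1,t}=P_tF$ and, for $n\ge2$,
$$u_{n,t}=-\frac12\int_0^tP_{t-t'}\sum_{j+l=n}p_{j,t'}\cdot p_{l,t'}\,dt',\qquad p_{n,t}=-\int_0^tP_{t-t'}\sum_{j+l=n}(Dp_{j,t'})\,p_{l,t'}\,dt'. \tag{3}$$

Let $\varrho(z)=r-|\operatorname{Re}z|$. This is unchanged by the imaginary translations that define $P_t$. Let $c_1=1$ and $c_n=\sum_{j+l=n}c_jc_l$, so that $c_n\le4^{n-1}$ are the Catalan numbers. We claim that
$$|p_{n,t}(z)|\le c_n\beta^n\big(et/\varrho(z)\big)^{n-1}. \tag{4}$$
The case $n=1$ is the hypothesis. If (4) holds at index $j$, use Cauchy's estimate on discs of radius $\varrho/j$, together with $(1-1/j)^{1-j}\le e$. This gives
$$\|Dp_{j,t}\|\le(ej/\varrho)\,c_j\beta^j(et/\varrho)^{j-1}.$$
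The second formula in (3) then yields
$$|p_{n,t}|\le\beta^n(et/\varrho)^{n-1}\frac1{n-1}\sum_{j+l=n}j\,c_jc_l.$$
By symmetry the last sum is $nc_n/2\le(n-1)c_n$, which proves (4).

For $\varrho>r/2$ we obtain $|p_{n,1}|\le2^{1-n}\beta$. The first formula in (3) gives $|u_{n,1}|\le2^{3-n}\beta^2$ for $n\ge2$. Thus $\sum_n\lambda^nu_{n,1}$ converges for $|\lambda|<2$. Its exponential agrees with the entire function $\lambda\mapsto P_1e^{\lambda F}$ near zero, and hence at $\lambda=1$. Summing the bounds completes the proof. □

**Lemma 2.4** (A flat cubic form)**.** *There is a real symmetric three-tensor $\mathsf T$ with $\|\mathsf T\|_{\rm F}^2\ge cd^2$ and $|\mathsf T(x,y,z)|\le|x||y||z|$ for all $x,y,z\in\mathbb C^d$.*

*Proof.* This is the standard random-sign argument [10]. Let $\mathsf T_0$ be symmetric, with an independent sign for each unordered triple of indices. Then $\|\mathsf T_0\|_{\rm F}^2=d^3$. For real unit vectors, $\mathsf T_0(x,y,z)$ is a Rademacher sum whose squared coefficients add to at most $6$. The real trilinear norm is at most twice the maximum over a $1/6$-net of the sphere, which can be chosen with at most $13^d$ points. Hoeffding's inequality and a union bound give a realization with norm at most $C\sqrt d$. Complex arguments cost a factor $2^{3/2}$. Divide $\mathsf T_0$ by the resulting bound. □

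## 3 From marginal cumulants to transport

Write $\kappa_m$ for the $m$th cumulant of a real random variable.

**Proposition 3.1** (Transport under a cumulant bound)**.** *Let $X$ be isotropic with all moments finite, and let $\tau>0$. If*
$$|\kappa_m(\theta\cdot X)|\le m!\,\tau^{m-2}\qquad(m\ge3,\ \theta\in\mathbb R^d,\ |\theta|=1),$$
*then $W_2(\mathcal L(X),\gamma_I)\le Cd\tau$.*

*Proof.* For $j\ge2$, let $\Psi_j$ be the gradient of the homogeneous polynomial $\theta\mapsto\kappa_{j+1}(\theta\cdot X)/(j+1)!$. In degree $m$, polarization costs at most $e^m$ and complexification at most $2^{m/2}$. With $r=1/(192\tau)$, it follows that
$$|\Psi_j(z)|\le(j+1)4^{j+1}\tau^{j-1}|z|^j\le r^{1-j}|z|^j,\qquad z\in\mathbb C^d. \tag{5}$$
The cumulant series thus converges for $|z|<r$. Its exponential is the moment series, so $X$ has an exponential moment and a real-analytic characteristic function. Consequently
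$$\mathbb E[Xe^{i\xi\cdot X}]=\Big(i\xi+\sum_{j\ge2}\Psi_j(i\xi)\Big)\mathbb Ee^{i\xi\cdot X},\qquad\xi\in\mathbb R^d,\ |\xi|<r. \tag{6}$$

Put $\sigma_0=20\sqrt d/r$. We must prove $W_2\le C\sqrt d\,\sigma_0$. Independent coupling does this if $\sigma_0>1$, so assume $\sigma_0\le1$. Then $\tau\le1$, and the fourth-cumulant bound gives $\|X\|_4\le C\sqrt d$.

*Truncated expansion of the velocity.* For a polynomial $P$ and $t>0$, define
$$\mathcal H_tP=\mathbb E\big[P\big((G+iG')/t\big)\mid G\big].$$
Gaussian translation and the circular symmetry of $G+iG'$ give
$$\mathbb E\big[\mathcal H_tP\;e^{it\xi\cdot G}\big]=P(i\xi)\,e^{-t^2|\xi|^2/2}. \tag{7}$$
Fix $\sigma\in[\sigma_0,1]$ and let $N=\lfloor\sigma^2r^2/64\rfloor\ge6d$. For $t\in\{\sigma,\sigma/\sqrt2\}$ and $2\le j\le N$, (5) implies
$$\|\mathcal H_t\Psi_j\|_4\le r\Big(\frac{8(d+j)}{\sigma^2r^2}\Big)^{j/2}.$$
The ratio in parentheses is at most $1/4$. Summation therefore gives
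$$\sum_{j=j_0}^N\|\mathcal H_t\Psi_j\|_4\le C\frac{\sqrt d}\sigma\Big(\frac{\sigma_0}\sigma\Big)^{j_0-1},\qquad j_0=2,3. \tag{8}$$

For the same two values of $t$, define the remainder
$$e_t=\mathbb E\Big[X-G/t-\sum_{j=2}^N\mathcal H_t\Psi_j\ \Big|\ X_t\Big].$$
By (8), $\|e_t\|_4\le C\sqrt d/\sigma$. Regard $e_t$ as a function of $X_t$ and put $R_t=e_tf_t$, so that $\|R_t\|_{L^1}=\|e_t\|_1$. By (7),
$$\hat R_t(\xi)=\Xi(\xi)\,e^{-t^2|\xi|^2/2},$$
where $\Xi$ does not depend on $t$. By (6), $\Xi(\xi)=\sum_{j>N}\Psi_j(i\xi)\,\mathbb Ee^{i\xi\cdot X}$ for $|\xi|<r$.

Take $t=\sigma/\sqrt2$ and the functions $\phi,b$ of Lemma 2.2. Comparison of Fourier transforms gives the exact decomposition
$$R_\sigma=R_t*(\phi-b)+f_t*\sum_{j>N}\Psi_j(-\nabla)b.$$
Lemma 2.2 and (5) bound the $L^1$ norm of the $j$th term of the series by $r2^{d-j}$. Hence
$$\|e_\sigma\|_1\le C\frac{\sqrt d}\sigma e^{-c\sigma^2r^2}+r2^{d-N}\le C\frac{\sqrt d}\sigma e^{-c'\sigma^2r^2}.$$
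Interpolate using $\|e_\sigma\|_2\le\|e_\sigma\|_1^{1/3}\|e_\sigma\|_4^{2/3}$, and note that $e^{-c\sigma^2r^2}\le C(\sigma_0/\sigma)^2$. Together with (8), this proves
$$\big\|v_\sigma-\mathbb E[\mathcal H_\sigma\Psi_2\mid X_\sigma]\big\|_2\le C\frac{\sqrt d\,\sigma_0^2}{\sigma^3},\qquad\|v_\sigma\|_2\le C\frac{\sqrt d\,\sigma_0}{\sigma^2}\qquad(\sigma_0\le\sigma\le1). \tag{9}$$

*The third cumulant.* Inserting the second estimate of (9) into (2) would lose a factor $\log(1/\sigma_0)$. We use it instead to bound the Fisher information. With $\eta(\sigma)=\sigma+\sigma_0/\sigma$, the definition of $v_\sigma$ gives
$$\mathcal I_\sigma^{1/2}\le\|v_\sigma\|_2+\|X_\sigma\|_2\le C\sqrt d\,\eta(\sigma)/\sigma. \tag{10}$$

Extend $\Psi_2$ linearly to real symmetric matrices by $\Psi_2[xx^{\mathsf T}]=\Psi_2(x)$. By (5) and spectral decomposition, $|\Psi_2[A]|\le r^{-1}\sqrt d\,\|A\|_{\rm F}$. Put $y_\sigma=\nabla\log f_\sigma(X_\sigma)$. We have $\mathcal H_\sigma\Psi_2=\sigma^{-2}\Psi_2[GG^{\mathsf T}-I]$ and
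$$\sigma^{-2}\,\mathbb E[GG^{\mathsf T}-I\mid X_\sigma]=\frac{D^2f_\sigma}{f_\sigma}(X_\sigma)=D^2\log f_\sigma(X_\sigma)+y_\sigma y_\sigma^{\mathsf T}.$$
Applying (5) directly to the rank-one term, we obtain
$$\big\|\mathbb E[\mathcal H_\sigma\Psi_2\mid X_\sigma]\big\|_2\le r^{-1}\big(\sqrt d\,\mathcal J_\sigma^{1/2}+\|y_\sigma\|_4^2\big). \tag{11}$$

Since $y_\sigma=-\mathbb E[G\mid X_\sigma]/\sigma$, we have $\|y_\sigma\|_6\le C\sqrt d/\sigma$. The inequality $\|y_\sigma\|_4^4\le\|y_\sigma\|_2\|y_\sigma\|_6^3$ and (10) give
$$\int_{\sigma_0}^1\sigma\|y_\sigma\|_4^2\,d\sigma\le Cd\int_{\sigma_0}^1\eta(\sigma)^{1/2}\,\frac{d\sigma}\sigma\le Cd.$$
For $\sigma_0\le t\le1$, Cauchy–Schwarz and the dissipation identity in Proposition 2.1(a) give
$$\int_t^{2t}\sigma\mathcal J_\sigma^{1/2}\,d\sigma\le t\,\mathcal I_t^{1/2}\le C\sqrt d\,\eta(t).$$
The sum of $\eta(t)$ over $t=2^j\sigma_0\le1$, $j\ge0$, is at most $4$. Combining these estimates with (9) and (11),
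$$\int_{\sigma_0}^1\sigma\|v_\sigma\|_2\,d\sigma\le C\sqrt d\,\sigma_0+Cd/r\le C'\sqrt d\,\sigma_0.$$

*The remaining scales.* The bound $\|v_\sigma\|_2^2\le d(1+\sigma^{-2})$ shows that $(0,\sigma_0)$ contributes at most $\sqrt d\,\sigma_0$ to (2). For $\sigma>1$, Fourier transforms show that $v_\sigma f_\sigma=(v_1f_1)*\gamma_{(\sigma^2-1)I}$. Conditional Jensen and (9) then give $\|v_\sigma\|_2\le\|v_1\|_2\le C\sqrt d\,\sigma_0$. The weight in (2) is integrable, and the proposition follows. □

## 4 Identification under arbitrary error shape

*Proof of Theorem 1.1: upper bound.* By (1) and $\omega_d(\sqrt\delta)\le\sqrt2\,\omega_d(\delta)$, it suffices to treat $\mathsf d=d_{\rm hs}$. Put $L=\log(1/\delta)$ and $B=1+S$. Let $K_0\ge1$ be a large constant depending on $S$, chosen last. If $L\le K_0d$, independent coupling gives $W_2(f,\gamma_I)\le\sqrt{2K_0}\,\omega_d(\delta)$. Assume therefore that $L>K_0d$.

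*Truncation.* Let $X\sim f$ and $Z\sim E$ be independent. For a unit vector $\theta$, put $U_1=\theta\cdot X$, $U_2=\theta\cdot Z$ and $v=\theta^{\mathsf T}(I+\Sigma)\theta\in[1,B]$. For $\{i,j\}=\{1,2\}$, independence and the hypothesis give
$$\Pr\{|U_i|>t+h\}\,\Pr\{|U_j|\le h\}\le\Pr\{|U_1+U_2|>t\}\le2\delta+2e^{-t^2/(2B)}.$$
Chebyshev's inequality gives $\Pr\{|U_1|\le2\}\ge3/4$. This bounds the tail of $U_2$ and provides $h=h(S)$ with $\Pr\{|U_2|\le h\}\ge1/2$. That in turn bounds the tail of $U_1$. With $R=\sqrt L$ we obtain $\Pr\{|U_i|>R/2\}\le e^{-kL}$ for $i=1,2$, uniformly in $\theta$. A $1/2$-net of the sphere gives
$$\Pr\{|X|>R\}\le5^de^{-kL}\le e^{-kL/2}.$$

Define $X^*=X\mathbf 1_{\{|X|\le R\}}$, $U_1^*=\theta\cdot X^*$ and $U_2^*=U_2\mathbf 1_{\{|U_2|\le R\}}$. The independent sum $U_1^*+U_2^*$ lies in $[-2R,2R]$. Its Kolmogorov distance from $N(0,v)$ is at most $e^{-k_1L}$.

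*A zero-free disc.* Let $M_i(z)=\mathbb Ee^{zU_i^*}$ and $\varrho=k_2\sqrt L$. For complex $|z|\le\varrho$, integration by parts gives
$$\big|M_1(z)M_2(z)-e^{vz^2/2}\big|\le\varrho\Big[4R\,e^{2\varrho R-k_1L}+2\int_{2R}^\infty e^{\varrho t-t^2/(2B)}\,dt\Big].$$
When $k_2\le\min\{k_1/4,\,1/(2B)\}$, the right side is at most $e^{-k_3L}$, with $k_3$ independent of $k_2$. Also $|e^{vz^2/2}|\ge e^{-Bk_2^2L/2}$. Fix $k_2$ so small that, in addition, $Bk_2^2\le k_3$. Then neither $M_i$ vanishes on the disc, and the logarithms normalized at zero satisfy
$$\log M_1(z)+\log M_2(z)=vz^2/2+O(e^{-kL}).$$
By Cauchy's estimate,
$$\mathbb EU_1^*+\mathbb EU_2^*=O(e^{-kL}),\qquad\operatorname{Var}U_1^*+\operatorname{Var}U_2^*=v+O(e^{-kL}). \tag{12}$$

The functions $h_i(z)=\log M_i(z)-z\,\mathbb EU_i^*$ are nonnegative at real points, by Jensen's inequality. Hence, on the disc,
$$\operatorname{Re}h_1(z)\le h_1(\operatorname{Re}z)\le(h_1+h_2)(\operatorname{Re}z)\le B\varrho^2.$$
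Proposition 2.1(d) now gives, for every unit $\theta$,
$$|\kappa_m(\theta\cdot X^*)|\le2B\,m!\,\varrho^{2-m},\qquad m\ge3. \tag{13}$$

*Normalization.* We claim that $\mathbb E[U_1^2\mathbf 1_{\{|X|>R\}}]\le e^{-kL}$. If $E$ is centered with covariance $\Sigma$, then $\operatorname{Var}U_2^*\le\mathbb EU_2^2=v-1$. So (12) gives $\mathbb E(U_1^*)^2\ge1-e^{-kL}$, as required. If instead $f$ is log-concave, then $\mathbb EU_1^4\le C$, and the claim follows from Cauchy–Schwarz. No moment of $E$ is used in that case.

Summing over a basis gives $\|X-X^*\|_2^2\le de^{-kL}$. The isotropic vector
$$\widetilde X=\mathrm{Cov}(X^*)^{-1/2}(X^*-\mathbb EX^*)$$
is therefore well defined, with $\|\mathrm{Cov}(X^*)^{-1/2}\|\le2$ and $\|X-\widetilde X\|_2\le e^{-k'L}$. By (13), it satisfies the hypothesis of Proposition 3.1 with $\tau=16B/\varrho$. Thus
$$W_2(f,\gamma_I)\le e^{-k'L}+Cd\tau\le Kd/\sqrt L=K\omega_d(\delta).\qquad\square$$

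## 5 Strongly log-concave factors of a nearly Gaussian law

Fix the tensor of Lemma 2.4, and put $T(z)=\mathsf T(z,z,z)$. For real $a$ and $r>0$, define
$$F_{a,r}(z)=\frac ar\,T(z)\,e^{z\cdot z/r^2}.$$
The exponential factor decays in imaginary directions. On the tube $\{|\operatorname{Re}z|<r\}$ its modulus is at most $e^{1-|\operatorname{Im}z|^2/r^2}$, so
$$|F_{a,r}|\le C|a|r^2,\qquad|\nabla F_{a,r}|\le C|a|r. \tag{14}$$
Let $A_{a,r}$ be the real Schwartz function with Fourier transform $\exp\{-|\xi|^2/2+F_{a,r}(i\xi)\}$. Taylor expansion at zero shows that it has mass one, mean zero and covariance $I$, and that
$$\int T\,A_{a,r}=\frac{6a}r\|\mathsf T\|_{\rm F}^2. \tag{15}$$
Since $A_{a,r}*A_{-a,r}$ is exactly Gaussian, Cramér's theorem forces these functions to change sign when $a\ne0$. We show that they are nevertheless exponentially close to strongly log-concave densities. The norm $\|h\|_w=\int(1+|x|)^3|h|$ is submultiplicative under convolution.

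**Proposition 5.1** (Positive approximation)**.** *There are absolute $a_0,C_0>0$ such that, for $|a|\le a_0$ and $r\ge C_0\sqrt d$, there is a smooth isotropic density $f_{a,r}=e^{-V}$ with*
$$\|D^2V-I\|\le C(|a|+e^{-cr^2}),\qquad\|f_{a,r}-A_{a,r}\|_w+\int_{|x|>r}|x|^3f_{a,r}\le Ce^{-cr^2}.$$
*Moreover $f_{-a,r}(x)=f_{a,r}(-x)$.*

*Proof.* Drop the subscripts. By (14), the contour in Fourier inversion may be shifted by any real $\theta$ with $|\theta|<r$:
$$A(x)=(2\pi)^{-d}\int\exp\{-x\cdot z+z\cdot z/2+F(z)\}\,d\xi,\qquad z=\theta+i\xi. \tag{16}$$

For $|x|\ge r/8$, take $\theta=rx/(8|x|)$ and estimate in absolute value. For small $a_0$,
$$|A(x)|\le(2\pi)^{-d/2}e^{-r|x|/16+C|a|r^2}\le\Theta(x):=(2\pi)^{-d/2}e^{-r|x|/32}.$$
Polar coordinates give $\int e^{-r|x|/64}dx\le(C\sqrt d/r)^d\le1$ when $C_0$ is large. Therefore
$$\int_{|x|\ge r/8}(1+|x|)^3\,\Theta(x)\,dx\le Ce^{-cr^2}. \tag{17}$$

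For $|x|<r/2$, take $\theta=x$ in (16). Let $\varphi$ be the standard Gaussian density. For small $a_0$, Lemma 2.3 applies and gives
$$A(x)=\varphi(x)\,\mathbb Ee^{F(x+iG)}=\varphi(x)e^{u(x)},$$
with $u$ real. The bounds of that lemma, (14) and Cauchy's estimate show that on $\{|x|\le r/4\}$,
$$|u|\le C|a|r^2,\qquad|\nabla u|\le C|a|r,\qquad\|D^2u\|\le C|a|.$$

Choose a smooth radial cutoff $0\le\chi\le1$, equal to one on $\{|x|\le r/8\}$ and zero on $\{|x|\ge r/4\}$, with $|\nabla\chi|\le C/r$ and $\|D^2\chi\|\le C/r^2$. Put $f_0=\varphi e^{\chi u}$. Its potential Hessian is everywhere within $C|a|$ of $I$. It equals $A$ on $\{|x|\le r/8\}$. Outside that ball, $f_0\le\varphi e^{C|a|r^2}\le\Theta$. By (17), $\|f_0-A\|_w\le Ce^{-cr^2}$.

Let $m_0$ be the mass of $f_0$, and let $m$ and $M^2$, $M\succ0$, be the mean and covariance of $f_0/m_0$. Then
$$|m_0-1|+|m|+\|M-I\|\le Ce^{-cr^2}.$$
The density $f(x)=m_0^{-1}\det(M)f_0(m+Mx)$ is isotropic and has the asserted Hessian bound. Since $|\nabla\log f_0(x)|\le|x|+Cr$ and $d\le r^2$, we have $f=A\,(1+O(r^2e^{-cr^2}))$ on $\{|x|\le r/8\}$. Outside that ball, $|m+Mx|^2\ge\frac34|x|^2$, so $f\le C\Theta$ after a further reduction of $a_0$. Now (17) proves the integral bounds. Every step commutes with reflection, which proves the last assertion. □

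*Proof of Theorem 1.2 and of the lower bound in Theorem 1.1.* Fix $a>0$ small in terms of $s,\varepsilon$. Put
$$r^2=K_1[d+\log(1/\delta)],$$
with $K_1$ large in terms of $a,s,\varepsilon$. Proposition 5.1 then shows that
$$f=f_{a,r},\qquad g=f_{-a/s,\ \sqrt s\,r}$$
both belong to $\mathcal F^\varepsilon$. When $s=1$ they are reflections of one another.

The definition of $F$ gives $F_{-a/s,\sqrt s\,r}(\sqrt s\,z)=-F_{a,r}(z)$. Hence the convolution of $A_{a,r}$ with the image of $A_{-a/s,\sqrt s\,r}$ under $x\mapsto\sqrt s\,x$ is exactly $\gamma_{(1+s)I}$. All four factors have $\|\cdot\|_w$-norm at most $Kr^3$, so
$$\|f*E-\gamma_{(1+s)I}\|_w\le Kr^3e^{-kr^2}\le\delta^2/2$$
for large $K_1$. This bounds total variation. It also bounds $W_2$, because leaving the common mass fixed and coupling the remainders gives $W_2(P,Q)^2\le2\int|x|^2\,d|P-Q|$.

By (15), Lemma 2.4 and Proposition 5.1,
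$$\int Tf\ge c\,ad^2/r-Ce^{-cr^2}\ge c'ad^2/r. \tag{18}$$
Let $\check f(x)=f(-x)$, and let $(X,Y)$ be any coupling of $f$ and $\check f$. The form $T$ is odd, $|\nabla T(x)|\le3|x|^2$, and $\mathbb E|X|^4\le Cd^2$ by isotropy and log-concavity. Thus
$$2\int Tf=\mathbb E[T(X)-T(Y)]\le3\,\mathbb E\big[(|X|^2+|Y|^2)|X-Y|\big]\le Cd\,\|X-Y\|_2.$$
It follows that $W_2(f,\check f)\ge c\,ad/r\ge2k\,\omega_d(\delta)$.

Finally, let $\mu$ be symmetric about a point. We may assume that its second moment is finite. Let $\mu_0$ be its centered translate. Since $f$ is centered,
$$W_2(f,\mu)\ge W_2(f,\mu_0)=W_2(\check f,\mu_0)\ge\tfrac12W_2(f,\check f).$$
This proves Theorem 1.2. Taking $s=S$ and $\varepsilon=1/2$ gives the lower bound in Theorem 1.1 for all four discrepancies. □

*Proof of Corollary 1.3.* Use the preceding construction with $s=1$ and $\delta=e^{-2d}$, so that $r^2=3K_1d$. This gives both $W_2$ bounds and the bound on $\mathrm{TV}(P,\gamma_I)$. Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ gives the lower bound on $\mathrm{KL}(f\,|\,\gamma_I)$.

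The Fisher information of $f=e^{-V}$ is $\int f\Delta V\le2d$, and by Stam's inequality that of $P$ is no larger. Since $P$ is isotropic, its Fisher information relative to $\gamma_I$ is at most $d$. The HWI inequality [17] gives
$$\mathrm{KL}(P\,|\,\gamma_I)\le\sqrt d\,W_2(P,\gamma_I)\le e^{-d}.$$

For the remaining bound, let $h$ be $T$ composed with metric projection onto the ball of radius $r$. It is odd and $Kd$-Lipschitz. Its Gaussian mean is zero. For large $K_1$, (18) and the tail bound in Proposition 5.1 give $\int hf\ge kd^{3/2}$. Under a law with $D^2V\succeq\lambda I$, a one-sided deviation of $h$ by $t$ from its mean has probability at most $\exp\{-\lambda t^2/(2\operatorname{Lip}(h)^2)\}$ [11]. The set $\{h>kd^{3/2}/2\}$ therefore has $f$-probability at least $1-e^{-k'd}$ and Gaussian probability at most $e^{-k'd}$. □

*Proof of Corollary 1.4.* Let $X,Z$ be admissible and fix $0<t<1$. Put $M=(\mathrm{Cov}(X)+tI)^{-1/2}$. The vector $M(X+\sqrt t\,G)$ is isotropic, and $\mathrm{Cov}(MZ)\in\mathcal K_{1/t}$. Their sum is within $\delta$ in total variation of the Gaussian with the same covariance. Apply Theorem 1.1, undo $M$ using $\|M^{-1}\|\le\sqrt2$, and remove the added Gaussian from both laws. This gives
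$$\mathfrak C_d(\delta)\le2\sqrt t+K(t)\sqrt{d/\log(1/\delta)}.$$
Letting $d\to\infty$ and then $t\downarrow0$ proves sufficiency. For necessity, divide both summands in Theorem 1.2, with $s=1$, by $\sqrt2$. These log-concave summands give $\mathfrak C_d(\delta)\ge k\min\{1,\sqrt{d/\log(1/\delta)}\}$. □

## 6 Statistical consequences

Suppose $Y_1,\dots,Y_n$ are independent with law $f*E$. We test the fully Gaussian model, with unknown error covariance, against a separated signal observed with an arbitrary error. Define
$$\mathcal T_{n,d}(\varrho)=\inf_\psi\Big[\sup_{\Sigma\in\mathcal K_S}\Pr_{\gamma_I,\gamma_\Sigma}(\psi=1)+\sup_{f,E}\Pr_{f,E}(\psi=0)\Big].$$
The second supremum is over isotropic log-concave $f$ with $W_2(f,\gamma_I)\ge\varrho$ and all probability laws $E$. It is zero if there is no such $f$.

**Theorem 6.1** (Testing under unknown error shape)**.** *There are positive $k,K$, depending only on $S>0$, such that for all $d\ge1$ and $n\ge2$, with $\varrho_{n,d}=\min\{\sqrt d,\ d/\sqrt{\log n}\}$,*
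$$\mathcal T_{n,d}(K\varrho_{n,d})\le1/n,\qquad\mathcal T_{n,d}(k\varrho_{n,d})\ge1-1/n.$$
*The lower bound persists, with $k=k(S,\varepsilon)$, when the error covariance is known to be $SI$ and both standardized summands belong to $\mathcal F^\varepsilon$.*

*Proof.* Let $C_1\ge1$ be a large absolute constant. If $\log n\le C_1d$ and $K>\sqrt{2C_1}$, the alternative is empty, since $W_2(f,\gamma_I)\le\sqrt{2d}$.

Otherwise let $Q_n$ be the empirical law. Half-spaces have VC dimension $d+1$, so the Vapnik–Chervonenkis inequality [8, Chapters 12–13] gives, for every output law $Q$,
$$\Pr\{d_{\rm hs}(Q_n,Q)>n^{-1/4}\}\le8(n+1)^{d+1}e^{-\sqrt n/32}\le\frac1{2n}.$$
Reject when $\min_{\Sigma\in\mathcal K_S}d_{\rm hs}(Q_n,\gamma_{I+\Sigma})>n^{-1/4}$. The statistic is measurable, because both optimizations can be restricted to countable sets. The null error is at most $1/(2n)$. Outside the displayed event, acceptance places $f*E$ within $2n^{-1/4}\le n^{-1/8}$ of some $\gamma_{I+\Sigma}$. The log-concave clause of Theorem 1.1 then gives $W_2(f,\gamma_I)\le K'\varrho_{n,d}$. Any $K>K'$ proves the first assertion.

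For the second, apply Theorem 1.2 with $s=S$ and $\delta=n^{-2}$. The two product laws are within $1/n$ in total variation, and $\omega_d(n^{-2})\ge\varrho_{n,d}/\sqrt2$. □

Thus, for small $\eta>0$, detecting separation $\eta\sqrt d$ requires and is possible with $\exp\{\Theta(d/\eta^2)\}$ observations. In fixed dimension the critical separation is $(\log n)^{-1/2}$, compared with $(\log n)^{-3/2}$ when the error is known to be Gaussian [21, Corollary 5.4].

The case $s=1$ of Theorem 1.2 also bears on repeated measurements. Take a signal with law $f$ and two independent errors with law $\check f$. Each measurement, and also their difference, is within $\delta$ in total variation of its law in the fully Gaussian model. Checking these three laws separately therefore cannot certify the signal or the error beyond the order $\omega_d(\delta)$. The asymmetry appears in the joint third moments of the pair.

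## References

[1] A. D. Barbour, Asymptotic expansions based on smooth functions in the central limit theorem, *Probab. Theory Related Fields* **72** (1986), 289–303.

[2] H. Bercovici and D. Voiculescu, Superconvergence to the central limit and failure of the Cramér theorem for free random variables, *Probab. Theory Related Fields* **103** (1995), 215–222.

[3] S. G. Bobkov, G. P. Chistyakov and F. Götze, Stability of Cramér's characterization of normal laws in information distances, in *High Dimensional Probability VII*, Birkhäuser, 2016, pp. 3–35.

[4] S. G. Bobkov, G. P. Chistyakov and F. Götze, Regularized distributions and entropic stability of Cramer's characterization of the normal law, *Stochastic Process. Appl.* **126** (2016), 3865–3887.

[5] T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, *Probab. Theory Related Fields* **178** (2020), 827–860.

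[6] D. C. Brydges and T. Kennedy, Mayer expansions and the Hamilton–Jacobi equation, *J. Statist. Phys.* **48** (1987), 19–49.

[7] H. Cramér, Über eine Eigenschaft der normalen Verteilungsfunktion, *Math. Z.* **41** (1936), 405–414.

[8] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[9] R. Eldan and D. Mikulincer, Stability of the Shannon–Stam inequality via the Föllmer process, *Probab. Theory Related Fields* **177** (2020), 891–922.

[10] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

[11] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[12] M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, *Geom. Funct. Anal.* **25** (2015), 256–306.

[13] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*, American Mathematical Society, 1977.

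[14] S. G. Maloshevskii, Sharpness of an estimate of N. A. Sapogov on the stability problem of Cramér's theorem, *Theory Probab. Appl.* **13** (1968), 494–496.

[15] M. Nagumo, Über das Anfangswertproblem partieller Differentialgleichungen, *Japan. J. Math.* **18** (1942), 41–47.

[16] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer, 1975.

[17] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.* **173** (2000), 361–400.

[18] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*, Springer, 1980.

[19] N. A. Sapogov, The stability problem for a theorem of Cramér, *Izv. Akad. Nauk SSSR Ser. Mat.* **15** (1951), 205–218.

[20] L. Saulis and V. A. Statulevičius, *Limit Theorems for Large Deviations*, Kluwer, 1991.

[21] S. Schubr, *Sharp transport identification with unknown Gaussian covariance*, preprint, Luminary Oddities, October 2026.

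[22] C. Villani, A short proof of the "concavity of entropy power", *IEEE Trans. Inform. Theory* **46** (2000), 1695–1696.

[23] A. Yu. Zaitsev, Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments, *Theory Probab. Appl.* **31** (1987), 203–220.
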